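# A One-Inequality Proof of the Structural Properties of Robust Inventory and Queueing Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Turgay, Karaesmen and Örmeci showed that a finite-horizon event-based dynamic program keeps its structure when Nature picks the event probabilities from a set that depends on neither the state nor the action. If the terminal reward is monotone and concave and the event operators preserve these properties, the robust value function has them too. If, in addition, the marginal benefits of the operators are all monotone in one direction, the marginal value of the state is monotone in time. We derive all of these conclusions from one three-point inequality, proved directly from the max-min recursion in a single display. The proof uses no preliminary interchange theorem and no optimal choice of Nature. The same inequality gives their nested-set and multidimensional extensions.

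**Keywords:** robust dynamic programming; event-based dynamic programming; concavity; inventory control; queueing control

## 1. INTRODUCTION

Demand and service probabilities in inventory and queueing models usually come from limited data. A manager who doubts them can plan against the least favorable values in an uncertainty set. It then matters whether the threshold policies of the nominal model remain optimal.

Our subject is the answer given by Turgay et al. [15, Theorem 3] within event-based dynamic programming (EBDP). They assume that the uncertainty set is the same for all states and actions at a given stage. They show that monotonicity and concavity, when present in the terminal reward and preserved by the event operators, pass to the robust value function. A further condition on the operators gives monotonicity of marginal values in time.

Koole [6, 7] introduces EBDP, and Çil et al. [4] study the marginal benefits of its operators. Smith and McCardle [13] treat structural properties of nominal dynamic programs in a unified way as families of linear inequalities. Iyengar [5] and Nilim and El Ghaoui [9] establish the robust Bellman recursion. Birbil et al. [1] and Turgay et al. [14] analyze robust revenue management and rationing models, and Shapiro [11] shows that a base-stock policy is optimal in a robust version of the classical inventory model.

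Two general ideas lie behind the result. The first is that optimization can be moved inside a monotone functional; see Shapiro [12]. The second is that a pointwise infimum preserves concavity; see Boyd and Vandenberghe [2, Section 3.2.3] and, for risk measures, Ruszczyński and Shapiro [10]. Choquet and Deny [3] describe cones of functions stable under minima through inequalities that compare one value of a function with a positive combination of others. Our inequality has this form.

The theorem and these ideas are not ours, and the original proof is already elementary. Our contribution is a shorter proof with fewer parts: (1) One inequality replaces the preliminary theorem of [15] and its separate arguments for monotonicity, concavity and time. (2) Monotonicity in time is obtained exactly as monotonicity in the state is, by changing one constant. (3) The nested-set and multidimensional results of [15] follow from the same inequality.

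Section 2 sets up the operators. Section 3 defines the robust problem and proves the inequality. Section 4 deduces the theorem and compares the proof with earlier ones. Section 5 gives an illustration, Section 6 treats nested uncertainty sets, and Section 7 concludes with multidimensional systems and the limits of the argument.

## 2. NOMINAL EBDP FRAMEWORK

We use the model of [15]. The stages are $t=0,\dots,T$, and the state space $X$ is a set of integers. At each stage $t<T$, one of the events $i=0,\dots,n$ occurs, where event $0$ changes nothing. In state $x$, the controller selects an action $a_i$ for each event, and the choice for one event does not restrict the choice for another. If event $i$ occurs, the controller earns $R_i(a_i,x)$ and the state moves to $y$ with known probability $q_t(a_i,x,y\mid i)$.

For a function $f$ on $X$, put

$$
Q_if(x,a_i)=R_i(a_i,x)+\sum_{y\in X}q_t(a_i,x,y\mid i)f(y),
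$$

$$
T_if(x)=\max_{a_i}Q_if(x,a_i),\qquad B_if=T_if-f. \tag{1}
$$

Here $T_i$ is the *event operator* and $B_i$ is its *marginal benefit*. Both may depend on $t$, which we suppress. As in [15], the sums are taken to be finite and the maxima in (1) to be attained. A holding cost can be included by subtracting it from every $R_i$.

When the event probabilities $p_{i,t}$ are known, the value function satisfies $v_t=\sum_i p_{i,t}T_iv_{t+1}$.

## 3. ROBUST COUNTERPART AND A THREE-POINT INEQUALITY

Let $\mathcal P_t$ be a nonempty set of probability vectors $p=(p_0,\dots,p_n)$ that depends on neither the state nor the action. It need not be convex or closed. Nature chooses $p\in\mathcal P_t$ after seeing the state and the action vector $\boldsymbol a=(a_i)$. Given a terminal reward $w_T$, the robust value function is defined by

$$
w_t(x)=\sup_{\boldsymbol a}\ \inf_{p\in\mathcal P_t}\ \sum_{i=0}^n p_i\,Q_iw_{t+1}(x,a_i). \tag{2}
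$$

For three states $x,y,z$, not necessarily distinct, we write

$$
Df=2f(x)-f(y)-f(z).
$$

The next result says that a lower bound on $D$ shared by all events also holds for the robust value function.

**LEMMA 1:** Let $t<T$ and $c\in\mathbb R$. If $D(T_iw_{t+1})\ge c$ for every $i$, then $Dw_t\ge c$.

**PROOF:** Put $u_i=T_iw_{t+1}$. For every $p\in\mathcal P_t$,

$$
2\sum_i p_iu_i(x)\ \ge\ c+\sum_i p_iu_i(y)+\sum_i p_iu_i(z)\ \ge\ c+w_t(y)+w_t(z). \tag{3}
$$

The first inequality is the hypothesis averaged with weights $p_i$. The second holds by (2), because Nature may use $p$ in states $y$ and $z$, and no action yields more than $u_i$ on event $i$. In state $x$, choosing a maximizer in (1) for each event earns $\sum_i p_iu_i(x)$ against every $p$. By (3), this action guarantees $\tfrac12\,[c+w_t(y)+w_t(z)]$, so $w_t(x)$ is at least that large. □

## 4. STRUCTURAL PROPERTIES FOR ROBUST MDPS

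### 4.1. The Main Theorem

Each of the three properties of interest says that $Df\ge0$ whenever the states involved lie in $X$:

| Property | $(y,z)$ | Meaning of $Df\ge 0$ |
|---|---|---|
| Nondecreasing (ND) | $(x-1,\,x-1)$ | $f(x)\ge f(x-1)$ |
| Nonincreasing (NI) | $(x+1,\,x+1)$ | $f(x)\ge f(x+1)$ |
| Concave (C) | $(x-1,\,x+1)$ | $2f(x)\ge f(x-1)+f(x+1)$ |

Following [15], we call $w$ *supermodular (submodular) in $x,t$* if

$$
w_t(x)-w_t(x-1)\ \ge\ (\le)\ w_{t+1}(x)-w_{t+1}(x-1) \tag{4}
$$

for all $t<T$ and all $x$ with $x-1,x\in X$.

**THEOREM 2** (Turgay et al. [15, Theorem 3])**:** Let $\mathcal F$ be the class of functions having a given selection of the properties ND, NI and C. Suppose that $w_T\in\mathcal F$ and that every $T_i$ maps $\mathcal F$ into $\mathcal F$.

(i) Then $w_t\in\mathcal F$ for every $t$.

(ii) If, moreover, $B_if$ is ND (NI) for every $i$ and every $f\in\mathcal F$, then $w$ is supermodular (submodular) in $x,t$.

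**PROOF:** (i) If $w_{t+1}\in\mathcal F$, then $D(T_iw_{t+1})\ge0$ for every $i$ and every $D$ that defines $\mathcal F$. Lemma 1 with $c=0$ gives $w_t\in\mathcal F$, and backward induction finishes the argument.

(ii) Take any $D$ from the ND (NI) row. By (i) and the hypothesis, $D(B_iw_{t+1})\ge0$, that is, $D(T_iw_{t+1})\ge Dw_{t+1}$ for every $i$. Lemma 1 with $c=Dw_{t+1}$ gives $Dw_t\ge Dw_{t+1}$. These are the inequalities (4). □

The selections "ND and C" and "NI and C" give the theorem of [15]. The condition on $w_T$ is the base of the induction; it is implicit there and holds when $w_T=0$.

**REMARK:** The action that maximizes (1) event by event is at least as good as any other action against every $p$. It therefore attains the supremum in (2), whatever Nature does at that stage, and

$$
w_t(x)=\inf_{p\in\mathcal P_t}\sum_i p_iT_iw_{t+1}(x). \tag{5}
$$

This recovers [15, Theorem 1]. The two one-sided bounds behind (5) are the ones checked within the proof of Lemma 1.

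### 4.2. Comparison with Earlier Proofs

The proof in [15] first establishes (5) as a separate theorem. It then selects Nature's minimizers in three neighboring states and exchanges them in three different arguments, for concavity, for ND and for supermodularity. The NI and submodular cases are left to symmetry.

The shortest alternative we know uses the standard facts recalled in Section 1. One proves (5), shows that an infimum preserves concavity, and shows that it preserves monotonicity. One then rewrites (5) as a formula for $w_t-w_{t+1}$ in terms of the $B_i$ and applies the monotonicity fact again.

The underlying mechanism is the same in all three proofs, but here it is carried out once. Letting $y=z$ makes monotonicity a case of the concavity computation. Carrying the constant $c$ makes the statement about time another case, with no second recursion. The whole proof consists of (3) and two choices of $c$.

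Some argument of the kind in (3) is needed in any case. Let $T=1$ and $w_1=0$, and suppose that event $i\ge1$ pays $g_i(x)$ and leaves the state unchanged. If Nature may select any one of these events with certainty, then

$$
T_if=f+g_i,\qquad w_0=\min_{1\le i\le n}g_i. \tag{6}
$$

Theorem 2 thus contains the fact that a minimum of concave functions is concave. The usual proof of that special case is already a chain of two inequalities like (3).

## 5. AN ILLUSTRATION: ROBUST CAPACITY CONTROL

We check the hypotheses in the model of Lautenbacher and Stidham [8]. The operator properties used here are known [4]. The state $x\ge0$ is the remaining stock, $w_T=0$, and a class-$i$ request pays $R_i\ge0$. Thus $T_0f=f$ and, for $i\ge1$,

$$
T_if(0)=f(0),\qquad T_if(x)=\max\{f(x),\,R_i+f(x-1)\}\quad(x\ge1).
$$

Let $f$ be ND and C. Put $d_x=f(x)-f(x-1)$ for $x\ge1$ and $d_0=+\infty$, so that $d_x$ is nonnegative and nonincreasing. Then $B_if(x)=(R_i-d_x)^+$ is ND. For $x\ge1$, we also have

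$$
T_if(x)-T_if(x-1)=\max\{R_i,d_x\}+\min\{R_i,d_{x-1}\}-R_i,
$$

which is nonnegative and nonincreasing in $x$. Hence $T_if$ is ND and C.

By Theorem 2, $w_t$ is ND and concave, and $w$ is supermodular in $x,t$. By the remark in Section 4.1, it is optimal to accept class $i$ in state $x\ge1$ exactly when $R_i\ge w_{t+1}(x)-w_{t+1}(x-1)$. Each class therefore has a protection level, and this level is nonincreasing in $t$.

## 6. NESTED UNCERTAINTY SETS

The S-robust formulation of Xu and Mannor [16], considered in [15, Section 7], uses sets $\mathcal P_t^1,\dots,\mathcal P_t^K$, each as in Section 3, and weights $\gamma_k\ge0$ that sum to one. The infimum in (2) is replaced by the weighted average of the infima over these sets.

As Xu and Mannor observe, such a problem reduces to one with a single uncertainty set. For any vector $h=(h_0,\dots,h_n)$, the $K$ minimizations are independent, so

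$$
\sum_k\gamma_k\inf_{p\in\mathcal P_t^k}p\cdot h=\inf_{p\in\mathcal P_t}p\cdot h,
\qquad
\mathcal P_t=\Big\{\sum_k\gamma_kp^k:\ p^k\in\mathcal P_t^k\Big\}.
$$

The S-robust recursion is thus an instance of (2), and Theorem 2 applies to it whether or not the sets are nested.

## 7. CONCLUSIONS AND PERSPECTIVES

We have obtained every part of the structure theorem of [15] from inequality (3). The argument needs a common uncertainty set for all states, and one action that is best against all of Nature's choices. The latter can fail when rewards are uncertain [15, Section 8.1], a case that we do not cover. We close by examining which other properties the argument reaches.

### 7.1. Multidimensional Systems

Lemma 1 never uses the fact that the states are integers. The proof of Theorem 2(i) therefore gives the following.

**COROLLARY 3:** Let $X$ be any countable state space, and let $\mathcal F$ be defined by any family of inequalities $Df\ge0$. If $w_T\in\mathcal F$ and every $T_i$ maps $\mathcal F$ into $\mathcal F$, then $w_t\in\mathcal F$ for every $t$.

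This contains [15, Theorem 5]. Its first four properties (nonincreasing, upstream-nonincreasing, Schur concave and asymmetric Schur concave) consist of comparisons $f(x)\ge f(y)$, with an equality counted as two comparisons. These are the cases $y=z$. Its fifth property, componentwise concavity, is the case $(y,z)=(x-\mathbf e_j,\,x+\mathbf e_j)$.

### 7.2. Other Linear Inequalities

The last result is an elementary counterpart, for this model, of the description given by Choquet and Deny [3].

**PROPOSITION 4:** Let $Lf=\sum_x\ell_xf(x)$ be a finite sum whose coefficients add up to zero and are not all zero.

(i) If exactly one coefficient is positive, Lemma 1 holds with $L$ in place of $D$.

(ii) If two or more are positive, there is a one-stage model in which every operator preserves the inequality $Lf\ge0$ and $Lw_1=0$, but $Lw_0<0$.

**PROOF:** (i) Write $Lf=\ell_xf(x)-\sum_{y\ne x}|\ell_y|f(y)$. In the proof of Lemma 1, replace the factor $2$ by $\ell_x$, and replace the terms for $y$ and $z$ by the sum over $y\ne x$ with weights $|\ell_y|$. The weights are nonnegative, so each step remains valid.

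(ii) Choose distinct states $x_1,x_2,z$ with $\ell_{x_1},\ell_{x_2}>0>\ell_z$. Use model (6) with $n=2$ and

$$
g_i=\frac{\mathbf 1_{x_i}}{\ell_{x_i}}+\frac{\mathbf 1_z}{|\ell_z|},
$$

where $\mathbf 1_x$ is the indicator function of state $x$. Since $Lg_i=0$, every operator preserves $Lf\ge0$. However, $w_0=\min\{g_1,g_2\}=\mathbf 1_z/|\ell_z|$, so $Lw_0=-1$. □

Supermodularity and submodularity in two state coordinates each have two positive coefficients, so extending them to robust models requires further assumptions. Property (4) escapes this obstruction because its two terms at stage $t+1$ are common to all events and enter Lemma 1 only through the constant $c$.
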